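\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\LS}{\mathit{LS}}

\begin{document}

\title{Qualitative Boolean Reachability Objectives\\ for Ordered Branching MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Etessami and Martinov showed how to decide, in time $4^k$ times a polynomial, whether the controller of an ordered branching Markov decision process can generate all of $k$ targets almost-surely, or limit-surely. We extend both results to every boolean combination of reachability and non-reachability events over the $k$ targets, in time $2^{O(2^k)}$ times a polynomial. We also decide arbitrary boolean combinations of probability-$0$ and probability-$1$ queries about such objectives, which answers a question they left open. All these algorithms take polynomial time for fixed $k$. As in their work, a strategy sees only the ancestor history of a node.

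For the two original problems we reduce the factor $4^k$ to $2^k$ and prove PSPACE-completeness. The base $2$ is optimal under the Strong Exponential Time Hypothesis. For general objectives, a doubly exponential dependence on $k$ is necessary under the Exponential Time Hypothesis. Finally, for one fixed boolean objective over six targets, it is undecidable whether some strategy achieves probability at least $1/2$.
\end{abstract}

\section{Introduction}

An ordered branching Markov decision process (OBMDP) is a context-free grammar in which some non-terminals are rewritten at random and others by a controller. All non-terminals of a generation are rewritten simultaneously, so a strategy produces a random, possibly infinite, ordered tree. At a node of this tree the controller sees only the \emph{ancestor history}, that is, the path from the root. It cannot see what happens on other branches, and it has no hidden source of randomness that branches could share.

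Fix a set $K$ of $k$ targets, and let $R\subseteq K$ be the random set of targets that occur in the tree. Etessami and Martinov \cite[Theorems 4.1 and 5.1]{EM} studied the \emph{multi-target} objective $R=K$. For an OBMDP $\cA$, they decide in time $4^k\cdot|\cA|^{O(1)}$ whether this objective can be achieved with probability $1$ (\emph{almost-surely}), and whether it can be achieved with probability arbitrarily close to $1$ (\emph{limit-surely}). They show that the two problems differ and that both are NP-hard. They also define \emph{generalized reachability objectives}, which are boolean combinations of the events $q\in R$. They leave open whether boolean combinations of qualitative queries are decidable, even when each query concerns a single target.

We solve the almost-sure and limit-sure problems for all generalized reachability objectives, and we answer that question. With $s$ denoting the size of the input, the results are as follows.
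\begin{enumerate}
\item For every generalized reachability objective, the almost-sure and limit-sure problems are decidable in time $2^{O(2^k)}s^{O(1)}$ (Theorems \ref{thm:as} and \ref{thm:ls}).
\item Whether one strategy satisfies a given boolean combination of queries $Pr[\cF]=1$ and $Pr[\cF]=0$, over generalized reachability objectives $\cF$, is decidable in time $2^{O(k2^k)}s^{O(1)}$ (Theorem \ref{thm:bool}). If each query concerns a single target, the problem is decidable in time $2^{O(k)}s^{O(1)}$ and is PSPACE-complete (Theorem \ref{thm:fast}).
\item Almost-sure and limit-sure multi-target reachability are decidable in time $2^ks^{O(1)}$ and are PSPACE-complete (Theorem \ref{thm:fast}).
\end{enumerate}
There is limited room for improvement. Under the Strong Exponential Time Hypothesis (SETH), the base $2$ in the third result cannot be lowered. Under the Exponential Time Hypothesis (ETH), the factor $2^{O(2^k)}$ in the first cannot be replaced by $2^{o(2^k/\sqrt k)}$ (Proposition \ref{prop:lower}). If the threshold $1$ is replaced by $1/2$, the existence of a strategy becomes undecidable, for a fixed generalized reachability objective with $k=6$ (Theorem \ref{thm:undec}). This settles the general quantitative decision problem, also left open in \cite{EM}.

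Our algorithms give each node a family of target sets that its subtree is allowed to produce. A branching node divides its family between its children. Local consistency of these families suffices on finite trees, and the work lies in finding the extra condition needed on infinite ones. For both the almost-sure and the limit-sure problem this turns out to be a reachability condition in a finite graph. In particular, the answers do not depend on the values of the positive rule probabilities.

\medskip
\noindent\textbf{Related work.}
The closest work is \cite{EM}. It builds on the single-target algorithms of Etessami, Stewart and Yannakakis \cite{ESY}, which were extended to concurrent games in \cite{EMSY}. In Section \ref{sec:ls} we use the idea from \cite{ESY,EM} of steering one line of descent, the ``queen'', through an end-component. None of our proofs relies on the theorems of these papers.

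For finite MDPs, boolean combinations of qualitative queries are treated in \cite{EKVY,BGR}, and for finite stochastic games in \cite{GLM}. Those models have a single run rather than independent branches. Randour, Raskin and Sankur \cite{RRS} proved that almost-sure multiple reachability in finite MDPs is PSPACE-complete; see \cite{FH} for the analogous result on games. Our PSPACE lower bound is their reduction, and our upper bound uses a similar recursion on sets of targets. The repeated deletion of losing positions is modelled on the classical almost-sure algorithm for finite MDPs. The $2^k$ bound uses the fast subset convolution of \cite{BHKK}.

Przyby\l ko and Skrzypczak \cite{PS} proved threshold problems undecidable for branching games with regular tree objectives, a much larger class of objectives than ours. Our undecidability proof starts instead from a theorem of Je\.z and Okhotin \cite{JO} on conjunctive grammars.

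\medskip
\noindent\textbf{Organization of the paper.}
Section \ref{sec:back} contains the definitions, a basic strategy construction and the lower bounds. Sections \ref{sec:as} and \ref{sec:ls} solve the almost-sure and limit-sure problems. Section \ref{sec:bool} treats boolean combinations of queries. Section \ref{sec:further} gives the faster algorithms and the undecidability result.

\section{Background}\label{sec:back}

It is convenient to place the targets at leaves.

\begin{definition}
An \textbf{OBMDP} $\cA$ over a set $K$ of $k\ge1$ targets has a finite set $V$ of non-terminals. Each $T\in V$ has one of four forms.
\begin{itemize}[itemsep=0pt]
\item \textsf{L}-form: $T$ has one or two distinct successors, with positive rational probabilities summing to $1$.
\item \textsf{M}-form: $T$ has one or two distinct successors, among which the controller chooses.
\item \textsf{Q}-form: $T$ has the single rule $T\to T_l\,T_r$, and its successors are $T_l$ and $T_r$.
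\item Leaf: $T$ has no successor, and carries a label $\lambda(T)\subseteq K$.
\end{itemize}
The \textbf{dependency graph} has an edge from each non-terminal to each of its successors.
\end{definition}

This is interchangeable with the simple normal form of \cite{EM}. Starting from that form, replace the empty right-hand side by a leaf labelled $\emptyset$. Give each target non-terminal $T_q$ two children: a leaf labelled $\{q\}$, and a fresh non-terminal with the old rules of $T_q$. Break longer choices into binary ones. Conversely, a labelled leaf can be replaced by a rule that lists childless target non-terminals. These translations take polynomial time and preserve $k$ and the achievable distributions of the set of targets reached. In constructions we freely use longer choices and right-hand sides. Let $p$ be the minimum of $1$ and all rule probabilities.

A \emph{play} is a tree grown from a start non-terminal. A node of \textsf{L}- or \textsf{M}-form gets one child, and a node of \textsf{Q}-form gets two. We identify a node with its \emph{history}, the sequence of non-terminals and left/right directions from the root to it. A \emph{strategy} $\sigma$ assigns a distribution on successors to each history that ends in an \textsf{M}-form non-terminal. We write $\sigma_h$ for the strategy that $\sigma$ uses below the history $h$.

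One can generate the play by drawing a successor independently for every history of \textsf{L}- or \textsf{M}-form. Hence the subplays below pairwise incomparable histories are independent of each other and of all other draws, and the strategies used in them can be chosen separately. When a strategy is fixed, we consider only histories that have positive probability under it.

The \emph{outcome} $R$ of a play is the union of the labels of its leaves. Let $X_N$ be the part of the play of depth at most $N$, and let $R_N$ be the union of the labels of the leaves of depth less than $N$. Since $K$ is finite, $R_N=R$ for all large $N$. We use two standard facts, for any $S\subseteq K$.
\begin{enumerate}[label=(F\arabic*)]
\item Almost surely on the event $R\subseteq S$, we have $Pr[R\not\subseteq S\mid X_N]\to0$. This is L\'evy's zero-one law.
\item If $Pr^{\sigma_h}[R\not\subseteq S]\ge c$ for all $h$ in a set $H$ of histories, then $Pr^\sigma[R\not\subseteq S]\ge c\cdot Pr^\sigma[\text{the play meets }H]$. To see this, condition on the first generation that meets $H$.
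\end{enumerate}

A \emph{family} is a non-empty set $\cF\subseteq 2^K$. Every satisfiable generalized reachability objective is an event $R\in\cF$, and in the input it may be given by any boolean formula. We write $Pr_T^\sigma[\cF]$ for its probability from $T$ under $\sigma$, and $Pr_T^*[\cF]$ for the supremum over $\sigma$. We call $(T,\cF)$ a \emph{pair}, and put
\[
\AS=\{(T,\cF)\mid \exists\sigma:\ Pr_T^\sigma[\cF]=1\},\qquad
\LS=\{(T,\cF)\mid Pr_T^*[\cF]=1\}.
\]
By the union bound, achieving several objectives simultaneously, almost-surely or limit-surely, is the same as achieving their intersection.

A \emph{qualitative query} is a boolean combination of atoms $Pr[\cF]=1$ and $Pr[\cF]=0$, all evaluated under the same strategy. Negation supplies the comparisons $<1$ and $>0$. The query is \emph{simple} if each of its objectives has the form $q\in R$.

\medskip
\noindent\textbf{Example 1.}
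Let $T\to T\,M$, where the controller rewrites $M$ to a leaf labelled $\{1\}$ or to a leaf labelled $\{2\}$. Either target can be avoided surely. Yet no strategy satisfies
\[
Pr[1\in R]<1\ \wedge\ Pr[2\in R]<1.
\]
Indeed, the copies of $M$ choose independently. If the $n$th chooses $\{1\}$ with probability $x_n$, then one of $\sum x_n$ and $\sum(1-x_n)$ diverges, so one target occurs almost surely. Thus even these conjuncts cannot be tested separately, contrary to Claim 6.2 in the August 2020 version of \cite{EM}. Such queries are covered by Theorem \ref{thm:fast}.\qed

\medskip
For families $\cG,\cH$, let $\cG\vee\cH=\{G\cup H\mid G\in\cG,\ H\in\cH\}$. If two independent random sets have supports $\cG$ and $\cH$, their union has support $\cG\vee\cH$.

\begin{definition}
A \textbf{move} at a pair $(T,\cF)$ is a list of pairs of the following kind.
\begin{itemize}[itemsep=0pt]
\item For a leaf: the empty list, provided that $\lambda(T)\in\cF$.
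\item For \textsf{L}-form: the list of all $(T',\cF)$ with $T'$ a successor of $T$.
\item For \textsf{M}-form: a single pair $(T',\cF)$ with $T'$ a successor of $T$.
\item For \textsf{Q}-form: two pairs $(T_l,\cG),(T_r,\cH)$ with $\cG\vee\cH\subseteq\cF$.
\end{itemize}
For a set $W$ of pairs, a \textbf{$W$-move} is a move whose members all lie in $W$. The set $W$ is \textbf{closed} if each of its pairs has a $W$-move. The \textbf{graph of $W$} has an edge from $t\in W$ to every member of every $W$-move at $t$. We let $U_W(t)$ be the union of the labels of the leaf pairs reachable from $t$ in this graph, by paths of length $\ge0$.
\end{definition}

Let $W$ be closed and let $t_0=(T_0,\cF_0)\in W$. We define the \emph{round-robin strategy} of $W$ from $t_0$. Fix a cyclic order on $K$. Every node $v$ carries a pair $t_v=(T_v,\cF_v)\in W$ and a \emph{goal} in $K$. The root carries $t_0$ and an arbitrary goal. A non-leaf node with pair $t$ and goal $q$ uses a $W$-move that depends only on $t$ and $q$:
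\begin{itemize}[itemsep=0pt]
\item If $q\in U_W(t)$, take a shortest path from $t$ to a leaf pair whose label contains $q$. Use a move that gives the first edge of this path, and \emph{designate} the corresponding member.
\item Otherwise use any $W$-move, and designate no member.
\end{itemize}
At an \textsf{M}-form node the move determines the controller's choice. Each child receives its pair from the move. A designated child keeps the goal $q$, and any other child advances to the next goal. This strategy is deterministic, and its memory consists of a family and a goal.

\begin{lemma}\label{lem:rr}
The round-robin strategy has the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $R\subseteq U_W(t_0)$.
\item For every $N$ and every choice of sets $F_v\in\cF_v$ at the nodes $v$ of depth $N$, we have $R_N\cup\bigcup_vF_v\in\cF_0$.
\item Almost surely, for all large $N$, every node $v$ of depth $N$ has $U_W(t_v)\subseteq R_N$.
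\end{enumerate}
\end{lemma}

\begin{proof}
Every branch of the play follows a path in the graph of $W$, which gives (a).

Part (b) is trivial for $N=0$. Given sets at depth $N+1$, define $F_v$ at depth $N$ to be the label of $v$ if $v$ is a leaf, and the union of the sets at its children otherwise. Then $F_v\in\cF_v$ by the definition of a move, and (b) follows by induction.

For (c), fix $q$. Call $v$ \emph{active} if its goal is $q$ and $q\in U_W(t_v)$. From an active node, the designated children lead to a leaf containing $q$ with probability at least $p^{|W|}$. By (F1), almost every play with $q\notin R$ therefore has finitely many active nodes.

The set of nodes with $q\in U_W(t_v)$ is closed under taking ancestors. If it is infinite, it contains an infinite branch by K\"onig's lemma. The goal advances infinitely often on this branch, since passing to a designated child shortens the distance to the current goal. So the branch has infinitely many active nodes. Hence, almost surely, each $q\notin R$ belongs to $U_W(t_v)$ for only finitely many $v$. As $R_N=R$ for large $N$, this proves (c).
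\end{proof}

We record the lower bounds before turning to the algorithms. ETH implies that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$ times a polynomial. SETH implies that, for every $\delta>0$, CNF-SAT cannot be solved in time $(2-\delta)^n$ times a polynomial \cite{IP}.

\begin{proposition}\label{prop:lower}
The following hold for both the almost-sure and the limit-sure problem.
\begin{enumerate}[label=(\arabic*.),itemsep=0pt]
\item For the objective $R=K$, the problem is PSPACE-hard.
\item Under SETH, for the objective $R=K$ and any $\delta>0$, it cannot be solved in time $(2-\delta)^k|\cA|^{O(1)}$.
\item Under ETH, for the objective $R\ne K$, it cannot be solved in time $2^{o(2^k/\sqrt k)}|\cA|^{O(1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1.) This is the reduction of \cite{RRS}. Take a quantified CNF formula with $n$ variables, and let $K$ be its set of clauses. The variables are assigned in order along one branch, existential ones by the controller and universal ones by a fair coin. Each assignment spawns a leaf labelled with the clauses it satisfies. If the formula is true, the controller can ensure $R=K$. If it is false, every strategy fails with probability at least $2^{-n}$.

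(2.) Take a CNF formula with $n$ variables and $m$ non-empty clauses. Divide the variables into $\lceil n/b\rceil$ blocks of size at most $b$, for a constant $b$. Give each block its own set of $d=b+O(\log b)$ targets, where $\binom d{\lfloor d/2\rfloor}\ge2^b$. Encode the assignments $\alpha$ to the block by distinct $\lfloor d/2\rfloor$-element subsets $C(\alpha)$ of this set.

The start non-terminal spawns one controlled non-terminal per block, which chooses an assignment $\alpha$ and produces a leaf labelled $C(\alpha)$. It also spawns a non-terminal that picks a clause uniformly at random. Below that clause, the controller chooses a block and an assignment $\beta$ to it that satisfies the clause, and produces a leaf labelled $K-C(\beta)$. Then $R=K$ exactly when $\beta$ is the assignment chosen for its block.

If the formula is satisfiable, probability $1$ is achievable. Otherwise every strategy fails with probability at least $1/m$, since the clause is independent of the block assignments. Finally, $k\le(1+O(\frac{\log b}b))n+O(b)$. For large $b$, the stated running time would contradict SETH.

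(3.) We use the standard clause--variable game. Take a 3-CNF formula with $n$ variables and $m$ clauses. Let $k$ be least with $\binom k{\lfloor k/2\rfloor}\ge2n$, so that $2^k/\sqrt k=O(n)$. Encode the literals $\ell$ by distinct $\lfloor k/2\rfloor$-element sets $C(\ell)\subseteq K$.

The root has two children. The left child picks a variable uniformly. The controller then declares one of its two literals $\ell$ false, and produces $C(\ell)$. The right child picks a clause uniformly. The controller then chooses a literal $\ell'$ in it, and produces $K-C(\ell')$. Thus $R=K$ exactly when $\ell=\ell'$.

A satisfying assignment lets the controller ensure $R\ne K$. Suppose the formula is unsatisfiable, and fix a strategy. For each variable, select a literal that is declared false with probability at least $1/2$. Some clause consists of selected literals, so $Pr[R=K]\ge1/(2nm)$.
\end{proof}

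\section{Algorithm for deciding $\stackrel{?}{\exists}\sigma:\ Pr_T^\sigma[\cF]=1$}\label{sec:as}

The algorithm is given in Figure \ref{fig:as}. Call a set of pairs \emph{stable} if no deletion applies to it. A test that deletes $t$ from $W$ also deletes $t$ from every subset of $W$ that contains $t$. Therefore the output is the largest stable set, whatever the order of deletions.

\begin{figure}[ht]
\begin{enumerate}[label=\Roman*.,itemsep=0pt]
\item Let $W$ be the set of all pairs.
\item While possible, delete from $W$ a pair $t=(T,\cF)$ such that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $t$ has no $W$-move, or
\item no member of $\cF$ is a subset of $U_W(t)$.
\end{enumerate}
\item \textbf{Output} $W$.
\end{enumerate}
\caption{The almost-sure algorithm.}\label{fig:as}
\end{figure}

\begin{theorem}\label{thm:as}
The algorithm in Figure \ref{fig:as} computes $\AS$ in time $2^{O(2^k)}|\cA|^{O(1)}$. From every pair in $\AS$, the deterministic finite-memory round-robin strategy of $\AS$ achieves probability $1$.
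\end{theorem}

\begin{proof}
There are at most $|V|2^{2^k}$ pairs, and the running time is polynomial in this number and $|\cA|$.

Let $W$ be stable, and play its round-robin strategy from $(T_0,\cF_0)\in W$. By Lemma \ref{lem:rr}(c), almost surely there is an $N$ with $R_N=R$ and $U_W(t_v)\subseteq R_N$ for all $v$ of depth $N$. By stability we can choose $F_v\in\cF_v$ with $F_v\subseteq U_W(t_v)$. Lemma \ref{lem:rr}(b) then gives $R=R_N\cup\bigcup_vF_v\in\cF_0$. Thus $W\subseteq\AS$.

It remains to show that $\AS$ is stable. Suppose $Pr_T^\sigma[\cF]=1$. We \emph{annotate} each history $h$ with a pair $t_h=(T_h,\cF_h)$, where $T_h$ is its last non-terminal. The root gets the family $\cF$. A child of an \textsf{L}- or \textsf{M}-form node inherits the family of its parent. A child $h$ of a \textsf{Q}-form node gets the support of $R$ under $\sigma_h$.

By induction on depth, $\sigma_h$ achieves $\cF_h$ with probability $1$, so $t_h\in\AS$. At a \textsf{Q}-form node, independence shows that the pairs of the two children form a move. At the other nodes the existence of an $\AS$-move is immediate. So $(T,\cF)$ has an $\AS$-move, and every branch of a play follows a path in the graph of $\AS$. Any play with $R\in\cF$ now supplies a member of $\cF$ contained in $U_{\AS}(T,\cF)$.
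\end{proof}

\section{Algorithm for deciding $Pr_T^*[\cF]\stackrel{?}{=}1$}\label{sec:ls}

A limit-sure strategy may wait until some targets have very probably occurred, and then disregard them. For $E\subseteq K$, define the \emph{erasure}
\[
\cF^E=\{S\subseteq K\mid S\cup E=F\cup E\text{ for some }F\in\cF\}.
\]
We have $\cF\subseteq\cF^E$, $(\cF^E)^{E'}=\cF^{E\cup E'}$ and $\cG^E\vee\cH^E\subseteq(\cG\vee\cH)^E$. In particular, erasing $E$ from all families turns moves into moves. The equality $\cF^{\{q\}}=\cF$ says that membership in $\cF$ does not depend on $q$.

\begin{figure}[ht]
\begin{enumerate}[label=\Roman*.,itemsep=0pt]
\item Let $W$ be the set of all pairs.
\item While possible, delete from $W$ a pair $t=(T,\cF)$ such that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $t$ has no $W$-move, or
\item $(T,\cF^{\{q\}})\notin W$ for some $q\in K$, or
\item $\emptyset\notin\cF$, and $\cF^{\{q\}}=\cF$ for all $q\in U_W(t)$.
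\end{enumerate}
\item \textbf{Output} $W$.
\end{enumerate}
\caption{The limit-sure algorithm.}\label{fig:ls}
\end{figure}

\begin{theorem}\label{thm:ls}
The algorithm in Figure \ref{fig:ls} computes $\LS$ in time $2^{O(2^k)}|\cA|^{O(1)}$.
\end{theorem}

The time bound follows as before. In this section, stability refers to the tests of Figure \ref{fig:ls}, and the output is again the largest stable set. We show that every stable set is contained in $\LS$ (Lemma \ref{lem:lssound}), and that $\LS$ is stable (Lemma \ref{lem:lsstable}).

\begin{lemma}\label{lem:lssound}
Every stable set $W$ is contained in $\LS$.
\end{lemma}

\begin{proof}
For $E\subseteq K$, let $W^E=\{(T,\cF)\in W\mid\cF^E=\cF\}$. Since test (b) never applies, erasing $E$ maps $W$ into $W^E$, and maps $W$-moves to $W^E$-moves. Hence $W^E$ is closed, and $U_{W^E}(t)=U_W(t)$ for $t\in W^E$. We prove $W^E\subseteq\LS$ by downward induction on $|E|$. The case $E=\emptyset$ is the lemma.

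For $t=(T,\cF)\in W^E$, put $E(t)=E\cup U_W(t)$. We claim that
\begin{equation}\label{eq:erase}
(T,\cF^{E(t)})\in\LS.
\end{equation}
If $E(t)\ne E$, this is the induction hypothesis. Otherwise $U_W(t)\subseteq E$. Since test (c) does not apply, $\emptyset\in\cF$, and so $2^E\subseteq\cF$. By Lemma \ref{lem:rr}(a), the round-robin strategy then achieves $\cF$ surely. This argument also covers the initial case $E=K$.

Now fix $(T_0,\cF_0)\in W^E$ and $\epsilon>0$, and play the round-robin strategy of $W^E$. By Lemma \ref{lem:rr}(c), there is an $N$ such that, with probability at least $1-\epsilon/2$, every node $v$ of depth $N$ has $E(t_v)\subseteq E\cup R_N$. At each node $v$ of depth $N$, use \eqref{eq:erase} to switch to a strategy that achieves $\cF_v^{E(t_v)}$ with probability at least $1-\epsilon2^{-N-1}$.

There are at most $2^N$ such nodes in a play. So, with probability at least $1-\epsilon$, all these inclusions hold and all these strategies succeed. In that event, the outcome of the subplay at $v$ agrees outside $E(t_v)$ with some $F_v\in\cF_v$. Consequently
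\[
R\cup E=\Big(R_N\cup\bigcup_vF_v\Big)\cup E.
\]
By Lemma \ref{lem:rr}(b), $R\in\cF_0^E=\cF_0$.
\end{proof}

This proof constructs deterministic $\epsilon$-optimal strategies effectively, since a suitable $N$ can be found by computing probabilities on finite trees. We claim no time bound for that construction.

\begin{lemma}\label{lem:lsclosed}
The set $\LS$ is closed.
\end{lemma}

\begin{proof}
Let $(T,\cF)\in\LS$. If $T$ is a leaf, then $\lambda(T)\in\cF$. For \textsf{L}-form, $Pr_T^*[\cF]$ is the weighted average of the values at the successors. For \textsf{M}-form it is their maximum. In each case there is an $\LS$-move.

For \textsf{Q}-form, take strategies whose success probabilities tend to $1$. Pass to a subsequence on which the outcome distributions of both children converge, and let $\cG,\cH$ be the supports of the limits. Then $(T_l,\cG),(T_r,\cH)\in\LS$. For $G\in\cG$ and $H\in\cH$, the probability that the children have outcomes $G$ and $H$ tends to a positive number. Hence $G\cup H\in\cF$.
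\end{proof}

The next lemma is the main step. Near-optimal strategies might postpone all targets to ever greater depths. The lemma says that some target can nevertheless be reached by finitely many moves that preserve value $1$.

\begin{lemma}\label{lem:progress}
In every OBMDP, if $(T,\cF)\in\LS$ and $\emptyset\notin\cF$, then $U_{\LS}(T,\cF)\ne\emptyset$.
\end{lemma}

\begin{proof}
Write $U$ for $U_{\LS}$, and write $t\leadsto t'$ if there is a path from $t$ to $t'$ in the graph of $\LS$. Call a counterexample to the lemma a \emph{stuck} pair. Suppose that the set $V_0$ of non-terminals of stuck pairs is non-empty.

\medskip
\noindent\emph{Step 1: an end-component.}
Call a non-terminal \emph{silent} if some strategy from it ensures $R=\emptyset$. By Lemmas \ref{lem:lsclosed} and \ref{lem:rr}(a), the non-terminal of any $t\in\LS$ with $U(t)=\emptyset$ is silent.

A stuck pair is not a leaf pair, since the label would be empty and would belong to the family. Consider an $\LS$-move at a stuck pair. All its members have $U=\emptyset$. For \textsf{L}- and \textsf{M}-form, they are all stuck. For \textsf{Q}-form, at least one is stuck, because the two families cannot both contain $\emptyset$.

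Let $D$ be a bottom strongly connected component of the dependency graph restricted to $V_0$. Let $\partial D$ be the set of successors of members of $D$ that lie outside $D$. Then:
\begin{itemize}[itemsep=0pt]
\item every member of $D$ is silent and has a successor in $D$;
\item all successors of an \textsf{L}-form member of $D$ lie in $D$;
\item both children of a \textsf{Q}-form member of $D$ are silent;
\item $\partial D\cap V_0=\emptyset$.
\end{itemize}
Fix a stuck pair $(T,\cF)$ with $T\in D$. Call $T'\in\partial D$ \emph{repeatable} if it is a child of a \textsf{Q}-form member of $D$, or if some \textsf{Q}-form member of $D$ has both children in $D$.

\medskip
\noindent\emph{Step 2: what can be done from $D$.}
From any member of $D$, the controller can reach any other almost surely without producing a target. It follows one line of descent, choosing at \textsf{M}- and \textsf{Q}-form nodes a successor on a shortest path within $D$ to the destination. It keeps all other children silent. The line stays in $D$, and from any position it arrives within $|D|$ steps with probability at least $p^{|D|}$.

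Thus all members of $D$ have the same set $\Lambda$ of achievable outcome distributions. They also have the same set $\mathbb L$ of limit-surely achievable families, and $\{\emptyset\}\in\mathbb L$. If $\cG\in\mathbb L$, then $(T_1,\cG)\leadsto(T_2,\cG)$ for all $T_1,T_2\in D$: follow a path in $D$, giving the family $\{\emptyset\}$ to each side child. We need two consequences.
\begin{enumerate}[label=(\roman*)]
\item Let $T'\in\partial D$. Every distribution achievable from $T'$ lies in $\Lambda$. If $(T',\cG)\in\LS$, then $\cG\in\mathbb L$, and $(T_1,\cG)\leadsto(T',\cG)$ for all $T_1\in D$.
\item Let $T'$ be repeatable. The set $\Lambda$ is closed under taking the independent union with an outcome achievable from $T'$. If $(T',\cG)\in\LS$ and $\cH\in\mathbb L$, then $\cG\vee\cH\in\mathbb L$. If moreover $\cG\vee\cH\subseteq\cF$, then $(T,\cF)\leadsto(T',\cG)$.
\end{enumerate}
For (i), go to a predecessor of $T'$ in $D$. It has \textsf{M}- or \textsf{Q}-form, so one can continue to $T'$ while keeping any other child silent. For (ii), go to the \textsf{Q}-form member of $D$ that makes $T'$ repeatable. One child lies in $D$, and is given the distribution in $\Lambda$, or the family $\cH$. The other child is given the distribution achievable from $T'$, or the family $\cG$. This child is either $T'$ itself or lies in $D$, in which case (i) applies.

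\medskip
\noindent\emph{Step 3: reduction to independent sets.}
For each $n$, take a strategy from $T$ that fails $\cF$ with probability less than $1/n$. The \emph{core} of a play consists of the nodes whose proper ancestors all have non-terminals in $D$. An \emph{exit} is a node of the core whose non-terminal lies outside $D$. Since $D$ contains no leaf, $R$ is the union of the outcomes of the subplays at the exits. The draws in these subplays are independent of the draws that determine the core.

By Fubini's theorem, we can fix a core for which the conditional failure probability is less than $1/n$. This gives at most countably many independent random sets $Y_{n,i}$. Each is the outcome of a strategy from some $T_{n,i}\in\partial D$, and their union $Y_n$ satisfies
\[
Pr[Y_n\notin\cF]<1/n.
\]
At most one exit is not repeatable. Indeed, if such an exit exists, no member of $D$ has two children in $D$ by a \textsf{Q}-rule, so the nodes of the core that lie in $D$ form a single path. A non-repeatable exit is the child of an \textsf{M}-form node, and so ends this path. Give this exit the index $0$ if it exists, and give the others indices $i\ge1$.

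Put $a_n(q)=\sum_{i\ge1}Pr[q\in Y_{n,i}]\in[0,\infty]$. Pass to a subsequence on which, for each $q$, either $a_n(q)\to\infty$ or $a_n(q)$ is bounded. Let $S$ be the set of targets of the first kind.

\medskip
\noindent\emph{Step 4: the case $S\ne\emptyset$.}
For $q\in S$, we have $Pr[q\notin Y_n]\le e^{-a_n(q)}\to0$. So $Pr[Y_n\in\cH]\to1$, where $\cH=\{F\in\cF\mid S\subseteq F\}$. By (i) and (ii), the union of finitely many of the $Y_{n,i}$, for fixed $n$, has its distribution in $\Lambda$. These finite unions converge to $Y_n$ in distribution, because $K$ is finite. Hence $\cH\in\mathbb L$. Also $2^S\vee\cH\subseteq\cF$.

Let $V_S=\{T'\in V\mid(T',2^S)\in\LS\}$. By the definition of $\LS$, there is a $c>0$ such that every strategy from every non-terminal outside $V_S$ has $Pr[R\not\subseteq S]\ge c$. Now $\sum_{i\ge1}Pr[Y_{n,i}\not\subseteq S]$ is bounded, whereas $\sum_{i\ge1}Pr[Y_{n,i}\ne\emptyset]\to\infty$. Therefore, for some $n$ and some $i\ge1$,
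\[
Pr[Y_{n,i}\not\subseteq S]<c\cdot Pr[Y_{n,i}\ne\emptyset].
\]
By (F2), the corresponding play from $T'=T_{n,i}$ contains a non-terminal outside $V_S$ with probability less than $Pr[Y_{n,i}\ne\emptyset]$. So some play from $T'$ stays entirely in $V_S$ and has a leaf with a non-empty label.

Give every node of this play the family $2^S$. The branch to that leaf is then a path in the graph of $\LS$. At \textsf{Q}-form nodes this uses $2^S\vee2^S=2^S$, and at \textsf{L}-form nodes it uses Lemma \ref{lem:lsclosed}. Hence $U(T',2^S)\ne\emptyset$. But (ii) gives $(T,\cF)\leadsto(T',2^S)$, contradicting $U(T,\cF)=\emptyset$.

\medskip
\noindent\emph{Step 5: the case $S=\emptyset$.}
Here $\sum_{i\ge1}Pr[Y_{n,i}\ne\emptyset]\le C$ for a constant $C$. Discard the indices $i\ge1$ with $Pr[Y_{n,i}\ne\emptyset]\le1/2$. The discarded sets are all empty with probability at least $4^{-C}$, since $1-x\ge4^{-x}$ on $[0,1/2]$. By independence, the union of the remaining sets fails $\cF$ with probability at most $4^C/n$.

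At most $2C+1$ indices remain. Renumber the positive ones and pass to a subsequence, so that the set of remaining indices and their non-terminals $T_i=T_{n,i}$ do not depend on $n$, and the distribution of each $Y_{n,i}$ converges. Let $\cG_i$ be the support of the limit. As in Lemma \ref{lem:lsclosed},
\[
(T_i,\cG_i)\in\LS\qquad\text{and}\qquad\bigvee_i\cG_i\subseteq\cF,
\]
where the empty join is $\{\emptyset\}$. Next discard every $i$ with $\emptyset\in\cG_i$. This preserves the inclusion, and some index remains because $\emptyset\notin\cF$.

Suppose that an index $i\ge1$ remains. By (i) and (ii), the join of the other remaining families lies in $\mathbb L$. Then (ii) gives $(T,\cF)\leadsto(T_i,\cG_i)$. If only the index $0$ remains, then $(T_0,\cF)\in\LS$, and (i) gives $(T,\cF)\leadsto(T_0,\cF)$. In either case we have reached a pair whose family omits $\emptyset$, and this pair is therefore stuck. Its non-terminal lies in $\partial D$, contradicting $\partial D\cap V_0=\emptyset$.
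\end{proof}

\begin{lemma}\label{lem:lsstable}
The set $\LS$ is stable.
\end{lemma}

\begin{proof}
Test (a) does not apply, by Lemma \ref{lem:lsclosed}. Test (b) does not apply, since $\cF\subseteq\cF^{\{q\}}$.

For test (c), let $(T,\cF)\in\LS$ with $\emptyset\notin\cF$. Put $E=\{q\mid\cF^{\{q\}}=\cF\}$. Then $\cF^E=\cF$ and $E\ne K$. Delete $E$ from all labels, obtaining an OBMDP $\cA'$ over $K-E$. A family $\cG\subseteq2^{K-E}$ is limit-surely achievable from a non-terminal in $\cA'$ exactly when $\cG^E$ is in $\cA$. The map $\cG\mapsto\cG^E$ also sends moves of $\cA'$ to moves of $\cA$.

Apply Lemma \ref{lem:progress} to $(T,\cF\cap2^{K-E})$ in $\cA'$, and map the resulting path back to $\cA$. This shows that $U_{\LS}(T,\cF)$ contains a target outside $E$, so test (c) does not apply.
\end{proof}

This completes the proof of Theorem \ref{thm:ls}.

\section{Algorithm for deciding boolean combinations of qualitative queries}\label{sec:bool}

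For $A\subseteq B\subseteq K$, the \emph{interval} $[A,B]$ is the family $\{S\mid A\subseteq S\subseteq B\}$. A \emph{requirement} is a triple $(T,\cF,P)$, where $P=([A_j,B_j])_{j\in J}$ is a finite indexed list of intervals. A strategy from $T$ \emph{satisfies} it if $Pr[\cF]=1$ and $Pr[R\in[A_j,B_j]]>0$ for all $j\in J$.

The truth of a qualitative query depends only on the support of $R$. A family $\cG$ is this support exactly when the strategy satisfies
\begin{equation}\label{eq:support}
\big(T,\ \cG,\ ([S,S])_{S\in\cG}\big).
\end{equation}
It therefore suffices to decide which requirements are satisfiable. We do this with the rules in Figure \ref{fig:bool}.

\begin{figure}[ht]
Derive $(T,\cF,P)$, where $P=([A_j,B_j])_{j\in J}$, in each of the following cases.
\begin{enumerate}[label=\Roman*.]
\item The set $\cF'=\cF\cap\bigcap_{j\in J}[A_j,B_j]$ is non-empty, and $(T,\cF')\in\AS$.
\item $T$ has \textsf{L}-form and $Z$ is its set of successors, or $T$ has \textsf{M}-form and $Z$ is a non-empty set of its successors. The list $P$ is partitioned into possibly empty sublists $P_{T'}$, for $T'\in Z$, and every $(T',\cF,P_{T'})$ has been derived.
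\item $T$ has \textsf{Q}-form, $\cG\vee\cH\subseteq\cF$, and $A_j=A_j^l\cup A_j^r$ for all $j\in J$. Both $(T_l,\cG,([A_j^l,B_j])_{j\in J})$ and $(T_r,\cH,([A_j^r,B_j])_{j\in J})$ have been derived.
\end{enumerate}
\caption{Rules for satisfiable requirements.}\label{fig:bool}
\end{figure}

\begin{theorem}\label{thm:bool}
A requirement is satisfiable if and only if it has a finite derivation by the rules in Figure \ref{fig:bool}. Consequently, given $\cA$, a start non-terminal and a qualitative query $\varphi$, one can decide in time $2^{O(k2^k)}(|\cA|+|\varphi|)^{O(1)}$ whether some strategy satisfies $\varphi$.
\end{theorem}

A positive probability of avoiding a target forever is not witnessed by a finite part of a given strategy. The following lemma deals with this. It says that a sufficiently small risk can be removed altogether, without losing an almost-sure objective.

\begin{lemma}\label{lem:safe}
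For every OBMDP there is a $c>0$ with the following property. If $Pr_T^\sigma[\cF]=1$ and $Pr_T^\sigma[R\not\subseteq S]<c$, then $(T,\cF\cap2^S)\in\AS$.
\end{lemma}

\begin{proof}
For $S\subseteq K$ and $t=(T,\cF)\in\AS$, put
\[
e_S(t)=\inf\{Pr_T^\sigma[R\not\subseteq S]\mid Pr_T^\sigma[\cF]=1\}.
\]
Let $c$ be the minimum of $1$ and the finitely many positive numbers $e_S(t)$. Fix $S$, and call $t\in\AS$ \emph{good} if $e_S(t)=0$. The hypothesis of the lemma implies that $(T,\cF)$ is good. So it suffices to prove that
\[
W=\{(T,\cF\cap2^S)\mid(T,\cF)\text{ is good}\}
\]
is stable for Figure \ref{fig:as}. The families occurring in $W$ are clearly non-empty.

Let $(T,\cF)$ be good. Choose $\sigma$ with $Pr_T^\sigma[\cF]=1$ and $Pr_T^\sigma[R\not\subseteq S]<cp$. Annotate its histories as in the proof of Theorem \ref{thm:as}. If $t_h$ is not good, then $Pr^{\sigma_h}[R\not\subseteq S]\ge c$. By (F2), the play contains such a history with probability less than $p$.

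This has two consequences. First, if $T$ has \textsf{L}-form, all members of its unique move are good, since each child occurs with probability at least $p$. As $(T,\cF)$ was arbitrary, this holds at every good \textsf{L}-form pair. Second, there is a play with $R\in\cF$ in which all pairs are good. Every node of this play therefore has a move that consists of good pairs and includes the pairs of its children.

Intersect all families in these moves with $2^S$. The results are $W$-moves. For \textsf{Q}-form this follows from
\[
(\cG\cap2^S)\vee(\cH\cap2^S)\subseteq(\cG\vee\cH)\cap2^S,
\]
and at leaves it holds because a good leaf pair has its label inside $S$. Thus $t'=(T,\cF\cap2^S)$ has a $W$-move. Moreover, the outcome of the chosen play lies in $\cF\cap2^S$ and is contained in $U_W(t')$. Hence $W$ is stable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bool}]
The rules preserve satisfiability. For rule I, use the almost-sure strategy for $\cF'$. For rules II and III, use the given strategies at the children, choosing uniformly from $Z$ at an \textsf{M}-form node. In rule III, the positive probabilities at the two children multiply by independence.

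Conversely, let $\sigma$ satisfy $(T,\cF,P)$. If $J$ is empty, rule I applies, so assume it is not. Annotate the histories with pairs $(T_h,\cF_h)$ as before, and take $c$ from Lemma \ref{lem:safe}.

For each $j$, the event $R\in[A_j,B_j]$ has positive probability. By (F1), there are a common depth $N$ and, for each $j$, a value $X^j$ of $X_N$ of positive probability with two properties:
\begin{itemize}[itemsep=0pt]
\item in $X^j$, we have $R_N\in[A_j,B_j]$;
\item every node $h$ of depth $N$ in $X^j$ satisfies $Pr^{\sigma_h}[R\not\subseteq B_j]<c/|J|$.
\end{itemize}
For a history $h$ of depth at most $N$, let $J_h=\{j\mid h\in X^j\}$. For $j\in J_h$, let $R_h^j$ be the union of the labels of the leaves of $X^j$ that have depth less than $N$ and lie at or below $h$. Put
\[
P_h=([A_j\cap R_h^j,\ B_j])_{j\in J_h}.
\]
At the root, $P_h=P$. We derive every $(T_h,\cF_h,P_h)$ by induction from depth $N$ upwards.

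If $h$ has depth $N$, its intervals are $[\emptyset,B_j]$. Let $S=\bigcap_{j\in J_h}B_j$, with $S=K$ if $J_h$ is empty. The union bound gives $Pr^{\sigma_h}[R\not\subseteq S]<c$. By Lemma \ref{lem:safe}, rule I applies.

Let $h$ have smaller depth. If it is a leaf, its label belongs to $\cF_h$ and to every interval of $P_h$, so rule I applies. If it has \textsf{L}- or \textsf{M}-form, each $X^j$ that contains $h$ contains exactly one child of $h$. So rule II applies, with $Z$ the set of successors of positive probability. If it has \textsf{Q}-form, each such $X^j$ contains both children, and $R_h^j$ is the union of their two sets. So rule III applies.

For the time bound, fix a family $\cG$. In a derivation of \eqref{eq:support}, each of at most $2^k$ indices is either absent or has one of at most $2^k$ lower ends, and its upper end is fixed. Thus at most $|V|\,2^{2^k}(1+2^k)^{2^k}$ requirements are relevant. Once $\AS$ is known, their closure under the rules can be computed in time polynomial in this number. We do this for every $\cG$, and evaluate $\varphi$ on each achievable support.
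\end{proof}

A finite derivation, with round-robin strategies at the applications of rule I, describes a finite-memory randomized strategy that satisfies the query.

\section{Further results on multi-objective (non-)reachability}\label{sec:further}

\subsection{Multi-target reachability and simple queries}

For the problems posed in the introduction of \cite{EM}, intervals are the only families needed.

\begin{theorem}\label{thm:fast}
\leavevmode
\begin{enumerate}[label=(\arabic*.)]
\item The almost-sure and limit-sure problems for $R=K$ are decidable in time $2^k|\cA|^{O(1)}$, and are PSPACE-complete. If probability $1$ is achievable, it is achieved by a deterministic strategy with at most $k2^k$ memory states.
\item Whether some strategy satisfies a simple qualitative query $\varphi$ is decidable in time $2^{O(k)}(|\cA|+|\varphi|)^{O(1)}$, and this problem is PSPACE-complete.
\end{enumerate}
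\end{theorem}

\begin{proof}
Hardness follows from Proposition \ref{prop:lower}(1.), since $Pr[R=K]=1$ is equivalent to the simple query $\bigwedge_qPr[q\in R]=1$.

\medskip
\noindent\emph{Restriction to intervals.}
Suppose $\cG\vee\cH\subseteq[I,B]$. Each $q\in I$ belongs to all members of $\cG$ or to all members of $\cH$. So there is a partition $I=I_l\uplus I_r$ with
\begin{equation}\label{eq:split}
\cG\subseteq[I_l,B],\qquad\cH\subseteq[I_r,B].
\end{equation}
Fix $B$, taking $B=K$ in the limit-sure case. Restrict Figures \ref{fig:as} and \ref{fig:ls} to the pairs $(T,[I,B])$, and to \textsf{Q}-moves with families $[I_l,B],[I_r,B]$ for partitions of $I$. Erasure stays within these pairs, as $[I,K]^{\{q\}}=[I-\{q\},K]$.

A set that is stable for a restricted algorithm is stable for the original one, since allowing more moves can only enlarge $U_W$. Conversely, $\AS$ and $\LS$ are closed under enlarging families. By \eqref{eq:split}, any move or path in their graphs that starts at $(T,[I,B])$ can be enlarged, step by step, to a restricted one through the same non-terminals. Thus their restrictions are closed, have the same sets $U_W(t)$, and are stable. So the restricted algorithms are correct. Their round-robin strategies remember only $I$ and a goal, which gives the memory bound.

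\medskip
\noindent\emph{Proof of (1.).}
The tests at $(T,[I,B])$ involve only pairs whose lower end is a subset of $I$. We may therefore finish all deletions for the proper subsets of $I$ before treating $I$. Let the \emph{table} of $I$ list its surviving pairs and their sets $U_W(t)$.

Call a partition $I=I_l\uplus I_r$ \emph{proper} if both parts are non-empty. For each \textsf{Q}-form $T$, let the \emph{summary} of $(T,I)$ record whether some proper partition gives a $W$-move, together with the union of $U_W$ over the members of all such moves. Every other move has members with lower end $I$ or $\emptyset$. Hence the table of $I$ is computable in polynomial time from its summaries and, if $I\ne\emptyset$, the tables of $\emptyset$ and of $I-\{q\}$ for $q\in I$. One simply runs the deletions on its $|V|$ pairs.

To use polynomial space, compute the summaries by enumerating the proper partitions, and recompute each table recursively when it is needed. The recursion has depth at most $k+1$.

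For the time bound we use fast subset convolution \cite{BHKK}: given $f,g:2^K\to\{0,1\}$, all the sums
\[
(f*g)(I)=\sum_{I'\subseteq I}f(I')\,g(I-I'),\qquad I\subseteq K,
\]
can be computed in total time $2^kk^{O(1)}$. Treat the sets $I$ in order of their size $j$. For a \textsf{Q}-form $T$, let $f(I')=1$ exactly when $0<|I'|<j$ and $(T_l,[I',B])$ has survived. Define $g$ likewise from $T_r$. For $|I|=j$, a proper partition gives a $W$-move exactly when $(f*g)(I)>0$. To test whether $q$ belongs to the union in the summary, restrict first $f$, and then $g$, to pairs whose set $U_W$ contains $q$. So $2k+1$ convolutions for each $T$ and $j$ give all summaries. The total time is $2^k|\cA|^{O(1)}$.

\medskip
\noindent\emph{Proof of (2.).}
The truth of a simple query depends only on the set $I$ of targets reached with probability $1$ and the set $B$ of targets reached with positive probability. A strategy has given sets $I\subseteq B$ exactly when it satisfies $(T,[I,B],P)$, where $P$ lists $[\{q\},K]$ and $[\emptyset,K-\{q\}]$ for each $q\in B-I$. We try all $3^k$ choices of $I$ and $B$.

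By \eqref{eq:split}, the families in a derivation of this requirement can be enlarged from the root downwards, so that rule III uses only partitions of the lower end. Applications of rule I remain valid. There are then $2^{O(k)}$ relevant values of $(\cF,P)$, and $2^{O(k)}$ rule instances for each requirement. Rule I asks an almost-sure question about an interval, which the algorithms above answer. This gives the time bound.

For the space bound, give $([I',B],([A_j,B_j])_{j\in J})$ the rank $|I'|+\sum_{j\in J}(1+|A_j|)$, which is $O(k)$. Each premise of a rule either has the same $(\cF,P)$ as the conclusion or has smaller rank. For fixed $(\cF,P)$, we can therefore compute the set of derivable non-terminals in at most $|V|$ rounds, enumerating rule instances and making recursive calls of smaller rank. This uses polynomial space.
\end{proof}

\subsection{$\stackrel{?}{\exists}\sigma:\ Pr_T^\sigma[\cF]\ge1/2$}

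For a fixed objective, Theorem \ref{thm:as} decides the threshold $1$ in polynomial time. This does not extend to other thresholds.

\begin{theorem}\label{thm:undec}
There is a fixed family $\cF$ over six targets for which it is undecidable, given an OBMDP and a non-terminal $T$, whether some strategy has $Pr_T^\sigma[\cF]\ge1/2$.
\end{theorem}

\begin{proof}
A \emph{unary conjunctive grammar} in binary normal form has rules
\[
A\to a\qquad\text{and}\qquad A\to B_1C_1\,\&\cdots\&\,B_mC_m\quad(m\ge1).
\]
It defines the least sets $L(A)$ of positive integers with the following properties. A rule of the first kind puts $1$ in $L(A)$. A rule of the second kind puts $n$ in $L(A)$ whenever $n\in L(B_i)+L(C_i)$ for all $i$. Emptiness of unary conjunctive grammars is undecidable \cite{JO}, and the conversion to binary normal form is effective \cite{Okh}. So it is undecidable whether $L(A_0)\ne\emptyset$ for a given symbol $A_0$. We may assume that every symbol has a rule, by adding $A\to AA$ where there is none.

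Make each symbol $A$ a controlled non-terminal that chooses one of its rules. A rule of the first kind produces a special non-terminal $\tau$, called a \emph{token}. A rule of the second kind picks $i$ uniformly at random and produces $\tau\,B_i\,C_i$. Let $N\in\{1,2,\ldots,\infty\}$ be the number of tokens in the play.

We claim that, from $A$, the controller can make $N$ almost surely equal to a finite number $d$ if and only if $d=2n-1$ for some $n\in L(A)$. The ``if'' direction follows by induction on $n$. For the converse, use induction on $d$, and take a rule that is chosen at the root with positive probability. If it is $A\to a$, then $d=1$. Otherwise, for each $i$, the token counts below $B_i$ and $C_i$ are independent and almost surely sum to $d-1$. So each is almost surely constant. By induction they equal $2n_i-1$ and $2n_i'-1$, with $n_i\in L(B_i)$ and $n_i'\in L(C_i)$. Then $n_i+n_i'=(d+1)/2$ for all $i$, which proves the claim.

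Now add a start rule $T\to A_0\,G$. The controller rewrites $G$ either to $\tau'\,G$ or to $H$. The non-terminal $H$ produces a leaf labelled $\{5\}$ or $\{6\}$, with probability $1/2$ each. Each $\tau$ produces a leaf labelled by a uniformly random subset of $\{1,2\}$, and each $\tau'$ does the same with $\{3,4\}$. Let $N'$ count the copies of $\tau'$. Then $N$ and $N'$ are independent, and $H$ occurs exactly when $N'<\infty$.

Let $\xi_q$ be the indicator of $q\notin R$, and put $\Delta=(\xi_1-\xi_3)(\xi_2-\xi_4)\in\{-1,0,1\}$. Define $\cF$ to be the objective
\[
(5\in R\ \wedge\ \Delta\le0)\quad\text{or}\quad(6\in R\ \wedge\ \Delta=-1).
\]
If $N'=\infty$, this objective fails. Otherwise, its probability over the draw at $H$ is $(1-\Delta)/2$.

No controlled node lies below a token, so the draws at the tokens do not influence the rest of the play. Given $N$ and $N'$, the variables $\xi_1,\ldots,\xi_4$ are therefore independent, with means $2^{-N},2^{-N},2^{-N'},2^{-N'}$, where $2^{-\infty}=0$. It follows that
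\[
Pr_T^\sigma[\cF]=\tfrac12\,\mathbb E\Big[\mathbf 1_{N'<\infty}\big(1-(2^{-N}-2^{-N'})^2\big)\Big].
\]
This is at least $1/2$ exactly when $N=N'<\infty$ almost surely. By independence, that happens exactly when both counts are almost surely the same finite constant. The controller can give $N'$ any constant value. By the claim, the threshold is achievable if and only if $L(A_0)\ne\emptyset$.
\end{proof}

The objective in this proof involves non-reachability, so the theorem does not cover thresholds for the objective $R=K$. We have also not addressed the approximation of Pareto curves, queries that mix limit-sure atoms with the other qualitative atoms, or strategies that observe the whole tree.

\end{document}
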